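# Short primal proofs for uncertainty reduction in robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two main results of Arslan and Poss on uncertainty reduction. The first reduces a binary min-max problem, with a single budget constraint and unconstrained reduction decisions, to at most $n+1$ deterministic problems. We obtain it from one inequality and one explicit scenario. The second removes the decision dependence from an uncertainty set with a nonnegative constraint matrix. We obtain it from an identity between two sets. Neither proof invokes an outside theorem. For a single budget constraint, we also close a gap in the proof of their totally unimodular case, and remove its sign assumptions, by adding $n$ slack variables.

*Keywords:* combinatorial optimization, robust optimization, decision-dependent uncertainty, reformulation

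## 1. Introduction

This note concerns robust problems in which the decision maker can pay to shrink the uncertainty set:

$$\begin{aligned} \min_{x\in X,\,y\in Y}\quad & c^\top x+f^\top y &&\text{(UR-Robust)}\\ \text{s.t.}\quad & Ax+H(\xi)y\le g &&\forall \xi\in\Xi(x). \end{aligned}$$

Here $X\subseteq\{0,1\}^q$, $Y\subseteq\mathbb R^n$, the matrix $H(\xi)$ is affine in $\xi$, and

$$\Xi(x)=\left\{\xi\in\mathbb R^q \;\middle|\; D\xi\le d,\ \ 0\le\xi\le v+w\circ(e-x)\right\},$$

with $v,w\ge0$, $e$ the all-ones vector and $\circ$ the componentwise product. Choosing $x_j=1$ thus lowers the bound on $\xi_j$ from $v_j+w_j$ to $v_j$. When $q=n$, $Y\subseteq\{0,1\}^n$ and only the costs are uncertain, the model is

$$\min_{x\in X,\,y\in Y}F(x,y),\qquad F(x,y)=c^\top x+f^\top y+\max_{\xi\in\Xi(x)}\xi^\top y, \tag{UR-Min-Max}$$

and one would like to reduce it to the deterministic problem

$$\min_{y\in Y}\ \tilde f^\top y. \tag{Combinatorial}$$

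Reductions of this kind go back to Bertsimas and Sim [2], who showed that $n+1$ deterministic problems suffice under budgeted uncertainty. Poss [9] extended their approach to knapsack uncertainty. The set $\Xi(x)$ is due to Nohadani and Sharma [7], who moved its dependence on $x$ into a penalty term, as had been done in network interdiction [3]. Arslan and Poss [1] then proved two main results.

1. If $D$ has one row and $X=\{0,1\}^n$, then (UR-Min-Max) reduces to at most $n+1$ instances of (Combinatorial) [1, Proposition 1 and Corollary 1].
2. If $D\ge0$, each constraint of (UR-Robust) can be written, without penalty coefficients, over a set that does not depend on $x$ [1, Theorem 1].

Both are called Theorem 1 in [1], the first one in its Section 4, so we prove both. The proofs in [1] are the simplest earlier ones known to us.

In Section 2, we prove the first result. The argument of [1] dualizes the inner problem, eliminates $n$ dual variables, locates the last one by a convexity and breakpoint analysis, and expands a bilinear objective to eliminate $x$. It assumes $v=0$ and has to be repeated on a lifted set for general $v$. We instead exhibit a worst-case scenario, which supplies the multiplier and its location at once, for any $v\ge0$ and any signs in $D$. We also treat the totally unimodular case of [1] there. In Section 3, we prove the second result by showing that the two constraints range over the same scenarios, so that no optimization problem is involved. Section 4 concludes. Our proposition, corollaries and theorem carry the numbers of their counterparts in [1].

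## 2. Polynomial-time cases

Throughout this section, we consider (UR-Min-Max) where $D$ is a single row, with entries of any sign, and $d$ is a scalar. For the problem to be well defined, we assume that $X$, $Y$ and the sets $\Xi(x)$, $x\in X$, are nonempty. Let $[t]^+=\max\{t,0\}$ and

$$\Theta=\{0\}\cup\{1/D_j \mid D_j>0\},$$

so that $|\Theta|\le n+1$. For $\theta\ge0$, we define the separable function

$$F_\theta(x,y)=\theta d+\sum_{j=1}^n\varphi_j^\theta(x_j,y_j),\qquad \varphi_j^\theta(a,b)=c_ja+f_jb+\big(v_j+w_j(1-a)\big)[b-\theta D_j]^+.$$

The scenario used in the next proof is Dantzig's greedy solution of the continuous knapsack problem [4]. We build it downwards from the upper bounds, which accommodates entries $D_j\le0$ without any preprocessing.

**Proposition 1.** *Let $x\in X$ and $y\in Y$. Then $F(x,y)\le F_\theta(x,y)$ for every $\theta\ge0$, with equality for some $\theta\in\Theta$.*

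*Proof.* Write $u=v+w\circ(e-x)$. For all $\xi\in\Xi(x)$ and $\theta\ge0$,

$$\xi^\top y=\theta D\xi+\sum_j \xi_j\,(y_j-\theta D_j)\ \le\ \theta d+\sum_j u_j\,[y_j-\theta D_j]^+. \tag{1}$$

This gives the inequality. It remains to make (1) tight for some $\xi\in\Xi(x)$ and $\theta\in\Theta$.

If $Du\le d$, take $\xi=u$ and $\theta=0$. Otherwise, start from $\xi=u$ and continuously lower to zero the coordinates with $D_j>0$, one after another, in nondecreasing order of $y_j/D_j$. Stop as soon as $D\xi=d$. This does occur, because the complete process would minimize $D\xi$ over the box $[0,u]$, and $\Xi(x)\neq\emptyset$.

Let $k$ be the coordinate being lowered when we stop, and set $\theta=y_k/D_k\in\Theta$, so that $y_k-\theta D_k=0$. The coordinates lowered before $k$ have $\xi_j=0$ and $y_j-\theta D_j\le0$. The untouched ones, including those with $D_j\le0$, have $\xi_j=u_j$ and $y_j-\theta D_j\ge0$. Hence (1) is tight term by term. □

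Thus $F=\min_{\theta\in\Theta}F_\theta$. To solve (UR-Min-Max), it is enough to minimize each of these functions over $X\times Y$ and keep a solution of least value.

**Corollary 1.** *If $D$ has one row and $X=\{0,1\}^n$, then (UR-Min-Max) reduces to at most $n+1$ instances of (Combinatorial).*

*Proof.* Fix $\theta\in\Theta$ and let $\psi_j(b)=\min\{\varphi^\theta_j(0,b),\varphi^\theta_j(1,b)\}$. The $x_j$ can be chosen independently, and a function of one binary variable is affine. Therefore

$$\min_{x\in X}F_\theta(x,y)=\theta d+\sum_j\psi_j(0)+\sum_j\big(\psi_j(1)-\psi_j(0)\big)y_j.$$

So $F_\theta$ is minimized by solving (Combinatorial) with $\tilde f_j=\psi_j(1)-\psi_j(0)$, and then taking for $x_j$ a value that attains $\psi_j(y_j)$. □

**Remark 1.** In [1], the result is phrased for the dualized problem. This minimizes $c^\top x+f^\top y+\theta d+\sum_j(v_j+w_j(1-x_j))\pi_j$ over $x\in X$, $y\in Y$ and $\theta,\pi\ge0$ with $\pi_j\ge y_j-\theta D_j$. For fixed $(x,y,\theta)$, the choice $\pi_j=[y_j-\theta D_j]^+$ is optimal and has value $F_\theta(x,y)$. By Proposition 1, our procedure therefore solves that problem as well.

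The proofs also cover a budget $d$ that is affine in $y$ [1, Remark 1], provided the uncertainty sets remain nonempty. Indeed, $y$ is fixed in Proposition 1, and $\theta d$ only adds an affine term in Corollary 1.

We turn to constrained reduction decisions. Suppose that $X=\{x\in\{0,1\}^n\mid A^xx\le b^x\}$ and $Y=\{y\in\{0,1\}^n\mid A^yy\le b^y\}$, and that

$$A'=\begin{pmatrix}A^x&0\\0&A^y\\I&-I\end{pmatrix}$$

is totally unimodular (TU). After rounding down, we may take $b^x$ and $b^y$ integral. For this case only, we use two standard facts. Appending signed unit rows or columns preserves total unimodularity [10, Chapter 19]. If $M$ is TU and $b$ is integral, every vertex of $\{z\mid Mz\le b\}$ is integral [6]. The linearization below is the one familiar from minimum cut formulations of quadratic binary problems [8].

**Corollary 2.** *If $D$ has one row and $A'$ is TU, then (UR-Min-Max) reduces to finding optimal vertices of at most $n+1$ linear programs. Apart from variable bounds, their constraint matrix is $A'$ with $n$ signed unit columns appended. These columns can be dropped if, in addition, $D\ge0$, $c\ge0$ and $X$ is down-closed in $\{0,1\}^n$.*

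*Proof.* Fix $\theta\in\Theta$. For binary $b$, we have $[b-\theta D_j]^+=[-\theta D_j]^++\beta_jb$, where $\beta_j=[1-\theta D_j]^+-[-\theta D_j]^+\ge0$. The only nonaffine term of $\varphi_j^\theta(a,b)$ is then $-w_j\beta_j\,ab$, and $-ab=[a-b]^+-a$ for binary $a,b$. Hence there is an affine function $L_\theta$ such that

$$F_\theta(x,y)=L_\theta(x,y)+\sum_jw_j\beta_j\,[x_j-y_j]^+$$

on binary vectors. Consider the linear program

$$\begin{aligned}\min_{x,y,s\in[0,1]^n}\quad&L_\theta(x,y)+\sum_jw_j\beta_js_j\\ \text{s.t.}\quad&A^xx\le b^x,\qquad A^yy\le b^y,\qquad x-y-s\le0.\end{aligned}$$

Its matrix is TU, so its vertices are binary. Since $w_j\beta_j\ge0$, the choice $s_j=[x_j-y_j]^+$ is optimal for any given $(x,y)$. An optimal vertex therefore minimizes $F_\theta$ over $X\times Y$.

Under the additional assumptions, $\varphi_j^\theta(0,0)=0\le c_j=\varphi_j^\theta(1,0)$. Replacing $x$ by $x\circ y\in X$ then does not increase $F_\theta$, so we may fix $s=0$. □

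In [1, Corollary 2], the programs without $s$ are used for $D\ge0$ and $c\ge0$ with no down-closure assumption. They can then return a suboptimal solution.

**Example 1.** Let $n=1$, $X=\{1\}$, $Y=\{0,1\}$, $c=v=0$ and $f=w=D=d=1$. With $A^x=A^y=(1,-1)^\top$, the matrix $A'$ is TU. Since $\Xi(1)=\{0\}$, the optimum is $y=0$, with value $0$. The constraint $x\le y$ forces $y=1$, with value $1$.

For general $X$, we therefore do not claim that the matrix can be taken to be exactly $A'$. The polynomial solvability asserted in [1] does hold under the hypotheses stated there, by Corollary 2, because an optimal vertex of a rational polytope can be found in polynomial time [10].

## 3. Reformulation

We now consider (UR-Robust), where $D\ge0$ may have any number of rows. Its $i$-th constraint reads

$$a_i^\top x+h_i(\xi)^\top y\le g_i\qquad\forall\xi\in\Xi(x). \tag{2}$$

Following [7] and [1], we use the fixed set

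$$\bar\Xi(0)=\left\{(\xi^1,\xi^2)\;\middle|\;D(\xi^1+\xi^2)\le d,\ \ 0\le\xi^1\le v,\ \ 0\le\xi^2\le w\right\}.$$

**Theorem 1.** *If $D\ge0$ and $x\in\{0,1\}^q$, then*

$$\Xi(x)=\left\{\xi^1+(e-x)\circ\xi^2\;\middle|\;(\xi^1,\xi^2)\in\bar\Xi(0)\right\}. \tag{3}$$

*In particular, (2) is equivalent to*

$$a_i^\top x+h_i\big(\xi^1+(e-x)\circ\xi^2\big)^\top y\le g_i\qquad\forall(\xi^1,\xi^2)\in\bar\Xi(0).$$

*Proof.* Let $(\xi^1,\xi^2)\in\bar\Xi(0)$ and $\xi=\xi^1+(e-x)\circ\xi^2$. Then $0\le\xi\le v+w\circ(e-x)$, and $D\ge0$ gives $D\xi\le D(\xi^1+\xi^2)\le d$. So $\xi\in\Xi(x)$.

Conversely, split $\xi\in\Xi(x)$ componentwise into $\xi^1=\min\{\xi,v\}$ and $\xi^2=[\xi-v]^+\le w\circ(e-x)$. This pair sums to $\xi$ and lies in $\bar\Xi(0)$. As $\xi^2_j=0$ wherever $x_j=1$, we have $\xi=\xi^1+(e-x)\circ\xi^2$. □

The hypothesis $D\ge0$ plays the same role here as in [1] and in monotone interdiction [5]: lowering a coordinate preserves feasibility. In [1], this observation is applied one coordinate at a time to a maximizer of the left-hand side, and is combined with a separate lifted description of $\Xi(x)$. Applying it to all points gives (3) directly. Since (3) does not involve $h_i$, the equivalence also holds for constraints that are nonlinear in $\xi$. The general idea of describing a decision-dependent set as an image of a fixed one appears, for instance, in [11].

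## 4. Conclusions

With a single budget constraint, the robust objective is the minimum of at most $n+1$ separable functions, and one greedy scenario certifies this. Both polynomial cases of Arslan and Poss follow, the totally unimodular one after adding slack variables. With a nonnegative constraint matrix, $\Xi(x)$ is a linear image of a fixed polytope, and their reformulation follows by substitution. We have not treated the extensions of the polynomial cases to several constraints that are mentioned in [1].

## References

[1] A. N. Arslan and M. Poss. Uncertainty reduction in robust optimization. *Operations Research Letters*, 2024.

[2] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[3] K. J. Cormican, D. P. Morton, and R. K. Wood. Stochastic network interdiction. *Operations Research*, 46(2):184–197, 1998.

[4] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2):266–288, 1957.

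[5] M. Fischetti, I. Ljubić, M. Monaci, and M. Sinnl. Interdiction games and monotonicity, with application to knapsack problems. *INFORMS Journal on Computing*, 31(2):390–410, 2019.

[6] A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pages 223–246. Princeton University Press, 1956.

[7] O. Nohadani and K. Sharma. Optimization under decision-dependent uncertainty. *SIAM Journal on Optimization*, 28(2):1773–1795, 2018.

[8] J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5(4):357–370, 1975.

[9] M. Poss. Robust combinatorial optimization with knapsack uncertainty. *Discrete Optimization*, 27:88–102, 2018.

[10] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[11] X. Zhang, M. Kamgarpour, A. Georghiou, P. Goulart, and J. Lygeros. Robust optimal control with adjustable uncertainty sets. *Automatica*, 75:249–259, 2017.
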